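# The Exact Price of Short Augmentations for Learning and Scheduling in Multi-hop Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—The A$^k$-UCB scheduler of Park, Kang and Joo learns link rates while changing its schedule by augmentations of size at most $k$. Its guarantee is a fraction $\frac{k-1}{k+1}$ of the optimum, yet its simulated performance hardly depends on $k$. We ask whether exploration and queue feedback, which keep dislodging local optima, remove the cost of short augmentations. They do not. The $\alpha$-regret of A$^k$-UCB is logarithmic on every instance if $\alpha\le\frac{k}{k+1}$, and fails to be sublinear on a ring for every larger $\alpha$. For $k\ge2$, the underlying augmentation scheduler has worst-case efficiency exactly $\frac{k}{k+1}$ over Bernoulli traffic whose time-averaged rates converge.

## I. Introduction

A wireless scheduler must find a good set of non-interfering links in every slot, and the messages it spends on the search consume the channel. Maximum Weighted Matching (MWM) attains the full capacity region [1], but needs a global computation. Building on pick-and-compare [2], Bui, Sanghavi and Srikant [3] improve the previous schedule along random alternating paths and cycles with at most $k$ new links. Their scheduler, which we call A$^k$, has constant overhead and attains a fraction $\frac{k}{k+2}$ of the capacity region.

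When link rates are unknown, scheduling becomes a combinatorial bandit problem [4], [5]. Park, Kang and Joo [6] supply UCB indices to the augmentation algorithm. They obtain logarithmic $\alpha$-regret and a fraction $\alpha$ of the capacity region for $\alpha=\frac{k-1}{k+1}$, with regret constants exponential in the network size. Benadè, Das and Lavastida [7] recently converted general local search into a learner with $O(\log^3T)$ approximate regret under bandit feedback. Their learner stops at a local optimum, whereas A$^k$-UCB explores forever.

The experiments in [6] suggest that much more is true. Regret against the exact optimum appears logarithmic, and $k$ has almost no effect on throughput. With fixed weights, short augmentations can stall at a fraction $\frac{k}{k+1}$ of the optimum, the ratio in Pettie and Sanders [8]. Here, however, the weights move. The index and the queue of a neglected link grow until the link is scheduled, so a bad local optimum does not by itself give a bad instance. Does $k$ matter at all?

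For Greedy Maximal Matching (GMM), the corresponding throughput question led to the theory of local pooling [9]–[11]. In particular, Joo, Lin and Shroff [10] destabilize GMM with traffic that follows a mixture of bad schedules. We borrow that idea, but it is not sufficient. GMM rebuilds its schedule in every slot. A$^k$ has to travel between bad schedules, and when queues are long and nearly equal, it never gives up a larger matching found on the way. We know of no earlier converse for either A$^k$ or A$^k$-UCB.

Write $\rho=\frac{k}{k+1}$. Our contributions are the following.

- The exact regret threshold of A$^k$-UCB is $\rho$. For bounded degree, our regret bound is polynomial in the network size.
- On a ring, A$^k$-UCB almost surely finds and abandons the optimal schedule infinitely often. It holds a worse schedule for periods exponential in the elapsed time.
- For $k\ge2$, the worst-case efficiency of A$^k$ under traffic with convergent average rates is exactly $\rho$.
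- Our guarantees for A$^k$-UCB extend to the distributed scheme $d$A$^k$-UCB, whose analysis was left open in [6].

The throughput converse uses arrival probabilities that vary slowly with time. For constant probabilities, and for the throughput of A$^k$-UCB itself, we prove only that $\rho$ is achievable.

Sections II and III give the model and the algorithms. Section IV contains the main results, Section V the distributed extension, and Section VI numerical examples. Section VII concludes.

## II. System Model

The network is a connected graph $(\mathcal V,\mathcal L)$ with $L=|\mathcal L|$ links and maximum degree $\Sigma$. A hop carries one link or two opposite links. Under primary interference a schedule is a matching, which we identify with its incidence vector. Let $\mathcal S$ be the set of matchings and $m$ their largest size. For weights $x\ge0$, put $r_x(S)=\sum_{i\in S}x_i$ and $r_x^*=\max_{S\in\mathcal S}r_x(S)$.

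Link $i$ has i.i.d. rates $X_i(t)\in[0,1]$ with mean $\mu_i$. Its arrivals $a_i(t)$ are Bernoulli with deterministic probabilities $\lambda_i(t)$. All these variables are independent. Under schedule $S_t$,
$$q_i(t+1)=\big[q_i(t)-X_i(t)\,\mathbb I\{i\in S_t\}\big]^++a_i(t).$$
The network is *rate stable* if $q(t)/t\to0$ almost surely. The capacity region is $\Lambda=\{(\mu_ix_i)_i:x\in\operatorname{conv}\mathcal S\}$.

Traffic with rate $\lambda$ is *stationary* if $\lambda(t)\equiv\lambda$, and *convergent* if $\frac1T\sum_{t\le T}\lambda(t)\to\lambda$. Convergent traffic obeys the strong law of large numbers, the usual hypothesis for rate stability [12].

For fixed mean weights $w$, the $\alpha$-regret is
$$Reg^\alpha(T)=T\alpha r_w^*-\mathbb E\sum_{t=1}^Tr_w(S_t).$$

## III. Augmentation with Queue Weights and UCB Indices

An *augmentation* of $S$ is a path or cycle $A$ that alternates between *old* links (in $S$) and *new* links, such that the symmetric difference $S\oplus A$ is a matching. Its *size* is the number of new links. Its *gain* is their weight minus that of the old links. Two opposite links on one hop count as a cycle.

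The protocol of [3], [6] runs as follows in each slot.

1. Each node becomes a seed with probability $p\in(0,1)$ and draws an intended size uniformly from $\{1,\dots,k\}$.
2. Each seed grows an alternating path for at most $2k+1$ steps. It starts with its old link, if it has one, and chooses new links uniformly. Growth stops at the intended size, at a dead end, or when a request collides or reaches a node already in use.
3. A path below its intended size, with old end links and adjacent ends, is closed into a cycle. If its last request went to the seed, the link that carried the request is used.
4. All generated augmentations of positive gain are applied. Their new links are node-disjoint, although two of them may share an old link.

**A$^k$** runs this protocol with weights $q_i(t)\mu_i$.

**A$^k$-UCB** works in frames of $T$ slots and restarts in each frame. Let $q$ be the queue vector at the start of the frame and $q^*=\max_iq_i$. Link $i$ has reward $(q_i/q^*)X_i(t)$, with $0/0=1$, and mean weight $w_i$. In slot $t\le L$ of the frame, any matching containing link $t$ is played. Afterwards the protocol uses the indices
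$$\bar w_{i,t}=\hat w_i(t-1)+b_{i,t},\qquad b_{i,t}=\sqrt{\frac{c\ln t}{\hat\tau_i(t-1)}},\qquad c=L+1.$$
Here $\hat\tau_i(t)$ counts the plays of link $i$ through slot $t$, and $\hat w_i(t)$ is their average reward.

## IV. Performance Evaluation

We determine the regret threshold within a frame, and then turn to throughput. Let $\Gamma_x(S)$ be the sum of the positive gains, under weights $x$, of all augmentations of $S$ of size at most $k$.

**Lemma 1.** *Condition on the history before slot $t$, and consider augmentations of $S_{t-1}$ of sizes $1,\dots,k$.*

*(a) Each is generated with probability at least some $\delta=\delta(k,p,\Sigma)>0$. If the protocol uses weights $x\ge0$, then $r_x(S_t)-r_x(S_{t-1})$ is at least the sum of the applied gains, and its mean is at least $\delta\,\Gamma_x(S_{t-1})$.*

*(b) Any node-disjoint family of them is exactly the generated family with probability at least some $\delta'>0$, which may depend on the graph.*

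**Lemma 2.** *For all $x\ge0$ and $S\in\mathcal S$, we have $\rho r_x^*-r_x(S)\le\Gamma_x(S)$.*

Lemma 1(b) follows [3], and Lemma 2 is the averaging argument of [8]. Both lemmas are proved in Appendix A.

### A. Regret performance in a single frame

The analysis in [6] waits for one slot in which the whole schedule is repaired. We instead bound the total improvement that is ever available. Put $\Gamma_t=\Gamma_{\bar w_t}(S_{t-1})$ and $B(T)=L\big(1+\ln T+2\sqrt{c\ln T}\big)$.

**Lemma 3.** *Under A$^k$-UCB, $\sum_{t=L+1}^T\mathbb E\,\Gamma_t\le B(T)/\delta$.*

**Proposition 1.** *For every $k\ge1$, $T>L$ and $\Delta>0$, A$^k$-UCB satisfies*
$$\sum_{t=1}^T\mathbb E\big[\rho r_w^*-\Delta-r_w(S_t)\big]^+\le\frac{B(T)}\delta+\frac{4cmL\ln T}{\Delta}+2mL.\tag{1}$$
*Consequently $Reg^\rho(T)=O(\log T)$ on each instance, and for all $w$,*
$$Reg^\rho(T)\le R(T):=\frac{B(T)}\delta+4\sqrt{cmLT\ln T}+2mL.$$

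The proofs are in Appendix B.

For the converse, take a ring with $2k+2$ links. Its hops alternate between a *strong side*, with mean weight $w^+$, and a *weak side*, with mean weight $w^-$, where
$$\rho w^+<w^-<w^+.$$
Let $S^+$ and $S^-$ be the two perfect matchings. Decisions within a frame do not depend on its length, so we let the frame run indefinitely.

**Proposition 2.** *The following hold for every $k\ge1$, every $p$, all reward distributions with these means, and every initialization.*

*(a) There is $\kappa>0$ such that, almost surely, each of $S^+$ and $S^-$ is the schedule throughout $(t,e^{\kappa t}]$ for infinitely many $t$. Hence*
$$\liminf_{T\to\infty}\frac{\sum_{t\le T}r_w(S_t)}{Tr_w^*}=\frac{w^-}{w^+},\qquad\limsup_{T\to\infty}\frac{\sum_{t\le T}r_w(S_t)}{Tr_w^*}=1.$$

*(b) Add the opposite link on one weak hop, with mean weight $w_0\in(\rho w^+,w^-)$. Then*
$$\limsup_{T\to\infty}\frac{Reg^\alpha(T)}T\ge\Big(\alpha-\frac{w^-}{w^+}\Big)r_w^*.$$

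The proof is in Appendix C. Since $w^-/w^+$ can be arbitrarily close to $\rho$, Propositions 1 and 2 show that **A$^k$-UCB has sublinear $\alpha$-regret on all instances if and only if $\alpha\le\rho$.**

*Remarks:* With known weights, the protocol would never leave $S^+$. Exploration breaks this matching, and the repair may complete $S^-$ instead. The strong links then have almost no bonus, because they have been sampled so often. Thus time spent at the optimum delays the return to it.

### B. Scheduling efficiency

**Proposition 3.** *Let $k\ge1$.*

*(a) A$^k$ is rate stable under all convergent traffic with $\lambda\in\rho\Lambda$.*

*(b) A$^k$-UCB is rate stable under stationary traffic with $\lambda+\epsilon\mathbf 1\in\rho\Lambda$, provided that $R(T)\le\epsilon T$.*

*Proof.* (a) Let $x(t)=(q_i(t)\mu_i)_i$ and $y_t=[\rho r^*_{x(t)}-r_{x(t)}(S_t)]^+$. A queue update raises this deficiency by at most $2m$. There are at most $2^L$ augmentations, so by Lemma 2 one of them recovers at least a fraction $2^{-L}$ of it. Lemma 1 gives
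$$\mathbb Ey_t\le(1-\delta2^{-L})(\mathbb Ey_{t-1}+2m).$$
Thus $\mathbb Ey_t$ is bounded and $\sum_ty_t/t^2<\infty$ almost surely. By Kronecker's lemma, $\sum_{t\le n}y_t=o(n^2)$.

Put $\xi_i(t)=a_i(t)-\lambda_i-(X_i(t)-\mu_i)\mathbb I\{i\in S_t\}$. Since $q(t)\cdot\lambda\le\rho r^*_{x(t)}$,
$$\|q(t+1)\|^2-\|q(t)\|^2\le2L+2y_t+2q(t)\cdot\xi(t).$$
The partial sums of $\xi$ are $o(n)$ almost surely, by the martingale strong law and convergence of the traffic. As $q$ has bounded increments, summation by parts gives $\sum_{t\le n}q(t)\cdot\xi(t)=o(n^2)$. Hence $\|q(n)\|^2=o(n^2)$.

(b) Let $q$ and $q'$ be the queues at consecutive frame starts. Since $q\cdot(\lambda+\epsilon\mathbf1)\le\rho q^*r_w^*$, Proposition 1 yields
$$\mathbb E\big[\|q'\|^2-\|q\|^2\mid q\big]\le2LT^2-2\epsilon T\sum_iq_i+2q^*R(T)\le2LT^2.$$
So $\mathbb E\|q\|^2=O(n)$ at frame $n$. Chebyshev's inequality and Borel–Cantelli give $q=o(n)$ along $n=j^2$. Bounded increments extend this to all times. ∎

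With $y_t=0$ and $\rho$ replaced by $1$, the proof of (a) shows that MWM is rate stable under all convergent traffic in $\Lambda$. The next result therefore reflects a limitation of the scheduler.

**Proposition 4.** *For every $k\ge2$ and $\gamma>\rho$, there are a bipartite network with Bernoulli$(\frac12)$ link rates and convergent traffic with $\lambda\in\gamma\Lambda$ that have the following property. For every $p$, under A$^k$ started with empty queues and an empty schedule, all queues grow linearly with positive probability.*

Call a matching of a bipartite graph *separated* if any two uncovered nodes in opposite parts are at distance at least $2k+1$. No augmentation of size at most $k$ can enlarge such a matching. A *slide* replaces one link by an adjacent link. A *flip* exchanges the two perfect matchings of a 4-cycle. The main step is the following construction, proved in Appendix D.

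**Lemma 4.** *For every $k\ge2$ and $\gamma'>\rho$, there are a connected simple bipartite graph and a periodic sequence $M^0,M^1,\dots$ of separated matchings of a common size $s$ such that:*

*(i) consecutive matchings are equal or differ by one slide or flip;*

*(ii) their average $\nu$ over a period has total weight at most $\gamma'$ at every node.*

*Proof of Proposition 4.* Apply Lemma 4 with $\rho<\gamma'<\gamma$, and fix $0<\epsilon<\frac18$ with $\gamma'+2\epsilon\Sigma\le\gamma$. We design a reference trajectory and show that the queues follow it.

**The traffic.** For an integer $j\ge0$ and $\theta\in[0,1)$, define
$$\phi_i(j+\theta)=\begin{cases}1,&i\in M^j\cap M^{j+1},\\ \min\{1,2\theta\},&i\in M^{j+1}\setminus M^j,\\ \min\{1,2-2\theta\},&i\in M^j\setminus M^{j+1},\\0,&\text{otherwise.}\end{cases}$$
Each $\phi_i$ is 2-Lipschitz. At slot $t$ write $\epsilon t^{1/3}=j+\theta$. Let $M^\circ(t)=M^j$ if $\theta\le\frac12$, and $M^\circ(t)=M^{j+1}$ otherwise. Then $\phi_i(j+\theta)=1$ on $M^\circ(t)$. With $h(t)=t^{2/3}$, set
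$$q^\circ(t)=\epsilon t\,\mathbf1+h(t)\,\phi(\epsilon t^{1/3}),\qquad\lambda(t)=\tfrac12M^\circ(t)+q^\circ(t+1)-q^\circ(t).$$

The second term of $q_i^\circ$ has slope at most $\frac23t^{-1/3}+\frac23\epsilon$ in absolute value. So $\lambda_i(t)\in(0,1)$ for all large $t$. In the finitely many earlier slots, use $\lambda_i(t)=\frac12$.

Each half of phase $j$ lasts $(1+o(1))\,3j^2/(2\epsilon^3)$ slots. Hence the traffic is convergent, with $\lambda=\frac12\nu+\epsilon\mathbf1$. The vector $2\lambda$ has total weight at most $\gamma$ at every node. The graph is bipartite, so $\lambda\in\gamma\Lambda$.

**The available moves.** Put
$$z(t)=q(t)-q^\circ(t),\qquad g_t=\max_{|S|=s}q(t)\cdot(S-S_{t-1}),\qquad V_t=\|z(t)\|^2+g_t^2.$$
Suppose that $q(t_0)=\lceil q^\circ(t_0)\rceil$ and $S_{t_0-1}=M^\circ(t_0)$ at some large $t_0$. Then $V_{t_0}\le L+L^2$. Let $\sigma$ be the first $t\ge t_0$ with $V_t>h(t)^2/(9L)$.

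Take $t_0\le t<\sigma$, write $h=h(t)$, and assume inductively that $|S_{t-1}|=s$. Both $\|z(t)\|_1$ and $g_t$ are at most $h/3$. Any matching $S$ of size $s$ with $q(t)\cdot S\ge q(t)\cdot S_{t-1}$ therefore satisfies
$$h\,(s-\phi\cdot S)=q^\circ(t)\cdot(M^\circ(t)-S)\le g_t+\|z(t)\|_1<h.$$
So $S$ has no link with $\phi_i=0$. It lies in $M^j\cup M^{j+1}$, and by (i) it equals $M^j$ or $M^{j+1}$. This applies to $S_{t-1}$ and to every maximizer in $g_t$.

In particular $S_{t-1}$ is separated, so no available augmentation enlarges it. All queues equal $\epsilon t+O(h)$. For large $t_0$ they are therefore at least $1$, and every available augmentation that shrinks the matching has negative gain.

Thus only $M^j\oplus M^{j+1}$ can have positive gain, and its size is at most $2\le k$. It follows that $|S_t|=s$. Moreover, the remaining gap $g_t'=\max_{|S|=s}q(t)\cdot(S-S_t)$ is at most $g_t$, and is zero with conditional probability at least $\delta$.

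**Tracking.** We adapt the non-expansiveness of MWM dynamics (see [13]). Given the history and $S_t$, the increment of $z$ has mean $\frac12(M^\circ(t)-S_t)$ and coordinates bounded by $2$. Since $M^\circ(t)$ maximizes $q^\circ(t)\cdot S$ over matchings of size $s$,
$$z(t)\cdot(M^\circ(t)-S_t)\le q(t)\cdot(M^\circ(t)-S_t)\le g_t'.$$
Also $0\le g_{t+1}\le g_t'+L$. Hence, for $t<\sigma$,
$$\mathbb E[V_{t+1}-V_t\mid\text{history}]\le-\delta g_t^2+(2L+1)g_t+L^2+4L\le C_0$$
for a constant $C_0$. The process $V_t/h(t)^2+C_0\sum_{u\ge t}h(u)^{-2}$, stopped at $\sigma$, is therefore a nonnegative supermartingale. The maximal inequality gives
$$\Pr\{\sigma<\infty\}=O(t_0^{-1/3}).\tag{2}$$
On $\{\sigma=\infty\}$ we have $q_i(t)/t\to\epsilon$ for every $i$.

It remains to reach the assumed state from the empty one. In slot 1, let packets arrive exactly on $M^\circ(t_0)$. In slot 2, let the protocol add exactly these links. Let no further seed appear and every transmission fail before $t_0$, while arrivals bring the queues to $\lceil q^\circ(t_0)\rceil$. This event has positive probability. ∎

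*Remarks:* Propositions 3(a) and 4 show that **the worst-case efficiency of A$^k$ under convergent traffic is exactly $\rho$ for all $k\ge2$.** The traffic is fixed in advance and never observes the scheduler. Its instantaneous load can exceed capacity, although its average lies in $\gamma\Lambda$. By (2), a suitable initial state makes the probability of divergence arbitrarily close to one.

## V. Distributed Implementation ($d$A$^k$-UCB)

The scheme $d$A$^k$-UCB of [6] avoids the global quantity $q^*$. Each node starts a frame with the largest queue among its own links. The nodes of a generated augmentation adopt the largest of their values, and use it in place of $q^*$ to compute the gain.

**Proposition 5.** *Propositions 1 and 3(b) hold for $d$A$^k$-UCB after adding $m|\mathcal V|/\delta$ to the right side of (1) and to $R(T)$.*

*Proof.* While some node lacks $q^*$, some link joins an informed node to an uninformed one. In each slot after $L$, the value crosses this link with probability at least $\delta$. For a new link, use the size-one augmentation through it, generated as in Appendix A. For an old link, let one end be a seed with no other seed within distance $4k+2$.

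So all nodes hold $q^*$ after a slot $\tau\ge L$ with $\mathbb E\tau\le L+|\mathcal V|/\delta$. Each earlier slot costs at most $m$. After $\tau$ the two schemes follow the same rule. The telescoping bound in Appendix B holds pathwise from any starting slot, so the remaining argument is unchanged. ∎

When all initial queues are equal, the two schemes coincide. Thus $\rho$ is also the exact regret threshold of $d$A$^k$-UCB.

## VI. Numerical Examples

The fractions compare as follows.

| $k$ | A$^k$-UCB in [6] | A$^k$ in [3] | $\rho$ |
|---|---|---|---|
| 2 | 1/3 | 1/2 | 2/3 |
| 3 | 1/2 | 3/5 | 3/4 |
| 4 | 3/5 | 2/3 | 4/5 |

Consider the six-link ring used in [6], with $k=2$, equal queues, and mean rates alternating between $0.75$ and $0.51$. By Proposition 2(a), the running average reward oscillates forever between 68% and 100% of the optimum. Our proof gives $\kappa\approx6.7\times10^{-7}$, so the intervals $(t,e^{\kappa t}]$ it guarantees begin beyond $10^7$ slots. The result is therefore compatible with the logarithmic curves that [6] reports over $10^6$ slots.

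## VII. Conclusion

Neither optimism nor queue feedback removes the worst-case cost of short augmentations. The fraction $\frac{k}{k+1}$ is the exact regret threshold of A$^k$-UCB and $d$A$^k$-UCB. For $k\ge2$, it is also the exact efficiency of A$^k$ under convergent traffic. The exact efficiency remains open for stationary traffic, for $k=1$, and for schedulers that restart in every frame.

## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** Let $A$ have size $j$. Choose as seed an end of $A$, or any of its nodes if it is a cycle. With probability at least $p/(k\Sigma^k)$, this node becomes a seed, intends size $j$, and makes its $j$ random choices along $A$. A path then reaches its intended size and is not closed. For a cycle, the last request goes to the seed, is unanswered, and the cycle is closed.

No interference occurs if there is no other seed within distance $4k+2$. So we may take
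$$\delta=\frac{p\,(1-p)^{(\Sigma+1)^{4k+2}}}{k\Sigma^k}.$$
An old link shared by two augmentations is removed only once. The total gain is therefore at least the sum of the applied gains, and linearity of expectation gives (a).

For (b), prescribe one seed for each augmentation as above, and no other seeds. This gives $\delta'=\big(\min\{p,1-p\}/(k\Sigma^k)\big)^{|\mathcal V|}$. ∎

**Lemma 2.** Let $S^*$ be optimal. We form a list of augmentations from the components of $S\oplus S^*$.

- For a cycle with at most $k$ new links, list the cycle $k$ times.
- For a longer cycle, list every window of $k$ cyclically consecutive new links.
- For a path with new links numbered $1,\dots,n$, list the window $\{j,\dots,j+k-1\}\cap[1,n]$ for every integer $j$ for which it is nonempty.

Each window is taken together with its adjacent old links. Every new link is listed exactly $k$ times, and every old link at most $k+1$ times. The listed gains thus sum to at least
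$$k\,r_x(S^*\setminus S)-(k+1)\,r_x(S\setminus S^*)\ge(k+1)\big(\rho r_x^*-r_x(S)\big).$$
No augmentation is listed more than $k$ times, so the sum is at most $k\,\Gamma_x(S)$. ∎

## Appendix B: Proofs of Lemma 3 and Proposition 1

**Lemma 3.** For any starting slot $t_1>L$, telescoping gives
$$\sum_{t=t_1}^T\big[r_{\bar w_t}(S_t)-r_{\bar w_t}(S_{t-1})\big]\le r_{\bar w_T}(S_T)+\sum_{t=t_1}^{T-1}\sum_{i\in S_t}(\bar w_{i,t}-\bar w_{i,t+1}).$$
The first term on the right is at most $L(1+\sqrt{c\ln T})$. When the count of a link rises from $n$ to $n+1$, its index drops by at most
$$\frac1{n+1}+\sqrt{c\ln T}\,\big(n^{-1/2}-(n+1)^{-1/2}\big).$$
These drops sum to at most $\ln T+\sqrt{c\ln T}$ per link. So the total gain is at most $B(T)$ on every sample path. Now apply Lemma 1(a). ∎

**Proposition 1.** Call slot $t>L$ *typical* if $|\hat w_i(t-1)-w_i|\le b_{i,t}$ for all $i$. This event is determined before slot $t$. By Hoeffding's inequality and a union bound over links and counts, it fails with probability at most $2Lt^{1-2c}\le2Lt^{-3}$.

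In a typical slot, $w_i\le\bar w_{i,t}\le w_i+2b_{i,t}$. Lemma 2, applied to $\bar w_t$, then gives
$$\big[\rho r_w^*-\Delta-r_w(S_{t-1})\big]^+\le\Gamma_t+\sum_{i\in S_{t-1}}\big[2b_{i,t}-\Delta/m\big]^+.$$
This way of charging $\Delta$ to the links follows [14]. The slots with $i\in S_{t-1}$ have distinct counts $\hat\tau_i(t-1)$, so link $i$ contributes at most
$$\int_0^\infty\Big[2\sqrt{c\ln T/n}-\Delta/m\Big]^+dn=\frac{4cm\ln T}\Delta.$$
Atypical slots contribute at most $mL$ in expectation. The schedules $S_1,\dots,S_{L-1},S_T$ contribute at most another $mL$. Lemma 3 now gives (1).

Take $\Delta$ to be half the smallest positive value of $\rho r_w^*-r_w(S)$. Then $Reg^\rho(T)$ is at most twice the right side of (1). If there is no positive value, the regret is nonpositive. For the uniform bound, add $T\Delta$ to (1) and take $\Delta=2\sqrt{cmL\ln T/T}$. ∎

## Appendix C: Proof of Proposition 2

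In (a), put $w_0=w^-$ and $\eta=(k+1)w_0-kw^+$. In (b), put $\eta=\min\{(k+1)w_0-kw^+,\,w^--w_0\}$. In both cases $\eta>0$.

Let $C=16ck^2/\eta^2$, and call link $i$ *settled* in slot $t$ if $\hat\tau_i(t-1)\ge C\ln t$. In a typical slot, every index is at least its mean, and a settled index exceeds its mean by at most $\eta/(2k)$. Therefore
$$\text{any }j+1\text{ links outweigh any }j\le k\text{ settled links by at least }\eta/2.\tag{3}$$
Almost surely all large slots are typical. The schedule is never empty, since every applied augmentation adds a link. We use four facts, in which $Y$ is either side of the ring.

**Holding.** *If slot $t$ is typical, $S_{t-1}$ is a perfect matching on $Y$, and all links of the other side are settled, then $S_t$ is a perfect matching on $Y$.*

Going around the ring takes $k+1$ new links. So an available augmentation that uses the other side adds $j\le k$ links and removes $j+1$. Its gain is negative by (3).

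**Capture.** *Suppose that slot $t$ is typical, $S_{t-1}$ is not perfect and contains a link of $Y$, and its links on the other side are settled. Then $\Gamma_t\ge\eta/2$, and $S_t$ is a perfect matching on $Y$ with conditional probability at least $\delta'$.*

Extend the links of $S_{t-1}$ on $Y$ to a perfect matching $M$ on $Y$. The two matchings share a link, so each component of $S_{t-1}\oplus M$ is a path with $j+1\le k$ new links and $j$ old ones. Apply (3) and Lemma 1(b).

**Exploration.** *For large $t$, the probability that $\hat\tau_i(t)\le\frac c{25}\ln t$ and link $i$ is not played in $(t,2t]$ is at most $(1-\delta)^{t/2}$.*

Until it is played, link $i$ has index at least $5$. In all but $Lc\ln(2t)$ of these slots, every old link has bonus at most $1$ and index at most $2$. Inserting $i$ then has positive gain, and Lemma 1(a) applies. In particular, every link is almost surely played infinitely often.

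**Counting.** *The expected number of slots $t\le T$ that are atypical, or have an unsettled link in $S_{t-1}$, or have $\Gamma_t\ge\eta/2$, is $O(\log T)$.*

The first kind contributes $O(1)$ and the second at most $LC\ln T$. Lemma 3 bounds the third.

**Proof of (a).** By Capture and Counting, the expected number of non-perfect schedules up to $T$ is $O(\log T)$. Markov's inequality and Borel–Cantelli along $T=2^n$ make this number $o(T)$ almost surely. So for all large $t$, one of $S^+$ and $S^-$ has been played at least $t/3$ times before slot $t$.

Call $t$ a *trial for $Y$* if $S_t$ contains a link of $Y$, the opposite perfect matching has been played at least $t/3$ times, and slot $t+1$ is typical. Both sides are played infinitely often, so $S_{t-1}\cup S_t$ meets both sides for infinitely many $t$. For each large such $t$, either $t-1$ or $t$ is a trial. Hence some side has infinitely many trials.

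Let $\kappa=1/(3C)$. After a large trial for $Y$ at $t$, the other side is settled throughout $(t,e^{\kappa t}]$. By Capture or Holding, $S_{t+1}$ is perfect on $Y$ with conditional probability at least $\delta'$. By Lévy's conditional Borel–Cantelli lemma, a side with infinitely many trials almost surely has infinitely many such successes. By Holding, each late success persists throughout $(t,e^{\kappa t}]$.

After such a success, the schedule is unchanged until the first slot $\tau$ in which the other side is played. This slot is finite and exceeds $e^{\kappa t}$. By then the matching on $Y$ has been played at least $\tau-t-1\ge\tau/3$ times. So $\tau$ is a trial for the other side, which therefore also has infinitely many successes. The two limits follow, since non-perfect schedules have density zero.

**Proof of (b).** Let $i_0$ be the added link. If it is old and settled in a typical slot, replacing it by its opposite link gains at least $\eta/2$. By Counting, $\mathbb E\hat\tau_{i_0}(T)=O(\log T)$.

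Put $T_n=2^{n!}$. By Markov's inequality, $\hat\tau_{i_0}(T_n)\le\frac c{25}\ln(T_{n+1}/4)$ with probability $1-o(1)$. Applying Exploration at $t=T_{n+1}/4$ shows that $i_0$ is played in $I_n=(T_n,T_{n+1}/2]$ with probability $1-o(1)$.

Let $E_n$ be the event that $S^+$ is played at least $\sqrt{T_n}$ times by $T_n$. Fix $J\ge0$. On $E_n$, for large $n$, the strong links are settled throughout $(T_n,T_{n+J+1}]$. Outside an event of probability $o(1)$, these slots are all typical and $i_0$ is played in each of $I_n,\dots,I_{n+J-1}$.

Consider the first such play in each interval. If the next slot is typical, its schedule is a perfect matching on the weak side with conditional probability at least $\delta'$. By Holding, one success excludes $S^+$ through $T_{n+J+1}$. It then has at most $T_{n+J}<\sqrt{T_{n+J+1}}$ plays. Hence
$$\limsup_{n\to\infty}\Pr(E_n\cap E_{n+J+1})\le(1-\delta')^J.$$
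For every fixed $K$, it follows that
$$\Big(K\liminf_n\Pr E_n\Big)^2\le\limsup_n\mathbb E\Big(\sum_{j=1}^K\mathbb I\{E_{n+j}\}\Big)^2\le K\Big(1+\frac2{\delta'}\Big).$$
Letting $K\to\infty$ gives $\liminf_n\Pr E_n=0$.

Every schedule other than $S^+$ has weight at most $\max\{(k+1)w^-,kw^+\}=(k+1)w^-$. So along a subsequence, the expected reward is at most $(k+1)w^-T_n+o(T_n)$. Since $r_w^*=(k+1)w^+$, this proves (b). ∎

## Appendix D: Proof of Lemma 4

We first find separated matchings with the required average, and then enlarge the graph so that one can travel between them.

**Step 1: The base graph.** Fix $\ell\ge2$ and let $d=(k+1)\ell+1$. Let $U$ consist of the words in $\{0,\dots,k\}^d$ with $\ell+1$ zeros and $\ell$ copies of every other letter. Let $W$ consist of those with $\ell+1$ copies of $k$ and $\ell$ of every other letter. The graph $H$ joins $u\in U$ to $v\in W$ when $v-u\in\{0,1\}^d$. Equivalently, $v$ arises by raising one copy of each letter $0,\dots,k-1$. (The case $k=1$, $\ell=2$ is the Desargues graph, a bad case for GMM in [11].)

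Coordinate permutations act transitively on each part, and $|U|=|W|$. So $H$ is regular and has a perfect matching $P$. Two words of $U$ that differ by exchanging letters $a$ and $a+1$ have a common neighbor, because $\ell\ge2$. Such exchanges connect $U$, so $H$ is connected.

Let $U_a$ and $W_a$ be the words with first letter $a$. A step from $U$ to $W$ cannot lower this letter, and a step back lowers it by at most one. Thus $U_k$ and $W_0$ are at distance at least $2k+1$.

Measure sizes in units of $|U|/d$. Then $U_0$ and $W_k$ have size $\ell+1$, and all other classes have size $\ell$. Spread mass uniformly over edges as follows:

- mass $\ell$ between $U_a$ and $W_{a+1}$, for each $a<k$;
- mass $1$ between $U_0$ and $W_0$, and mass $1$ between $U_k$ and $W_k$.

By symmetry in the other coordinates, this is a fractional matching that saturates every node outside $U_k\cup W_0$. The bipartite matching polytope is integral, so some matching covers all those nodes and has at most $\beta|U|$ edges, where $\beta=(k\ell+2)/d$. This matching is separated. Choose $\ell$ so large that $\beta<\gamma'$.

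Let $M_1,\dots,M_{d!}$ be its images under coordinate permutations. They are separated and have equal size. Each node is covered by at most a fraction $\beta$ of them. On each cycle of $M_j\oplus P$, replace $M_j$ by $P$. This preserves the covered nodes and makes $M_j\oplus P$ a union of paths.

**Step 2: Layers.** Let $G$ have nodes $(x,n)$, for $x\in U\cup W$ and $1\le n\le N$. Join $(x,n)$ to $(y,n')$ when $xy$ is an edge of $H$ and $|n-n'|\le1$. This graph is connected and bipartite, and
$$\operatorname{dist}_G\big((x,n),(y,n')\big)\ge\max\{\operatorname{dist}_H(x,y),\,|n-n'|\}.\tag{4}$$

A *configuration* places $P$ or some $M_j$ in each layer. Layers holding $P$ are *vacant*. A configuration is *admissible* if nonvacant layers holding different matchings are more than $2k$ apart. By (4), admissible configurations are separated. Call two matchings *joined* if slides and flips lead from one to the other through separated matchings.

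**Step 3: Moving a layer.** *Two admissible configurations are joined if they differ by exchanging a nonvacant layer with an adjacent vacant one.*

Let these layers be $n$ and $n+1$. For each $x\in U\cup W$ in turn, exchange the roles of $(x,n)$ and $(x,n+1)$ in the current matching. The two nodes have the same neighbors within these layers. The exchange is a flip if both are covered, and a slide otherwise.

Uncovered nodes in the two layers keep their $H$-coordinates, so they stay separated from each other. Any other pair of uncovered nodes is also such a pair in the initial or the final configuration. Hence every intermediate matching is separated.

**Step 4: Changing a layer.** Define a digraph on $U$, with an arc $u\to u'$ whenever $u$ is adjacent to $P(u')$. It has all loops. It is connected with equal in- and out-degrees, so it is strongly connected.

Any subset of $U$ can be turned into any other of the same size by moving one element at a time along an arc to an unoccupied node. Indeed, take a directed path from a surplus node to a missing one, and shift the elements on it forward, last one first. Let $K$ bound the number of moves ever needed. It does not depend on $N$.

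Lift the digraph to $G$ by allowing arcs to change the layer by at most one, and put $P(u,n)=(P(u),n)$. A family of disjoint directed paths defines a matching. Use the edge $xP(x')$ for each arc $x\to x'$ of a path, and the edge $xP(x)$ for each $x$ off the paths. The uncovered nodes are the last nodes (*heads*) of the paths and the $P$-partners of their first nodes (*tails*).

Extending a head to an unused node is a slide, and so is deleting a tail. Every $M_j$ is represented in this way by the same number of paths within its layer.

*Suppose that layer $n$ of an admissible configuration holds $M_j$, that $n'=n+K+4k+2\le N$, and that all other layers in $[n-2k,n'+2k]$ are vacant. Then it is joined to the configuration in which layer $n$ is vacant and layer $n'$ holds any chosen $M_{j'}$.*

Connect the heads of $M_j$ in layer $n$ to the tails of $M_{j'}$ in layer $n'$ by disjoint directed paths that rise one layer per arc. The first and last $2k+1$ arcs keep the $U$-coordinate. The $K$ arcs in between perform the moves above. Together with the paths of $M_j$ and $M_{j'}$, these form disjoint tracks. We move along them in two stages.

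1. Extend all heads to the ends of the tracks. The tails remain those of $M_j$ in layer $n$. Each head either has its original $U$-coordinate or lies more than $2k$ layers above $n$.
2. Delete tails until only the paths of $M_{j'}$ remain. The heads are those of $M_{j'}$ in layer $n'$. Each tail either has its final $U$-coordinate or lies more than $2k$ layers below $n'$.

All other uncovered nodes are more than $2k$ layers away. By (4), the matching is separated throughout.

**Step 5: The periodic sequence.** Put $D=K+8k+2$. Consider the configuration whose layers, in order, are
$$(M_j)^i\;P^D\;(M_{j'})^{N-D-i},\qquad i\ge1,$$
where exponents denote repetition. Move the last $M_j$ up $2k$ layers by Step 3, change it into $M_{j'}$ by Step 4, and move the result up $2k$ further layers. This gives the same pattern with $i-1$ in place of $i$.

Call a configuration *pure* if it has $D$ vacant layers and the same $M_j$ in all the others. Step 3 joins the pure configurations with a given $j$. The procedure just described joins those with different $j$. So all pure configurations are joined.

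Averaged over $j$ and over the set of vacant layers, each node is covered with frequency at most $\beta+D/N$. Choose $N$ so that this is less than $\gamma'$. Take a closed walk of slides and flips through separated matchings that visits every pure configuration. For each choice of $j$ and of the vacant layers, pause at that configuration for the same large number of steps. The resulting periodic sequence satisfies (i) and (ii). ∎
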